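\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title[Kawahara equation under sign constraints]{The minimal time for controlling the linear Kawahara equation under sign constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear Kawahara equation on $(-1,0)$, controlled through the elevation and the slope at the left endpoint. The pair of controls is required to lie in a closed convex cone $C\neq\R^2$ with nonempty interior. We determine the admissible cones, those for which every initial datum can be brought to rest. A nonnegative elevation with a nonpositive slope is one example. For each admissible cone there is a finite time $T_*(C)$ such that null controllability holds in time $T$ if and only if $T>T_*(C)$. It is the supremum of the times during which the two flat outputs of a nonzero free solution can stay in the dual cone, and it vanishes exactly for half-planes. It diverges logarithmically, with an explicit coefficient, as the constraint on the slope approaches a first critical value. For admissible cones of aperture $\pi-\varepsilon$ inside a fixed admissible half-plane, it is of order $(\log\frac1\varepsilon)^{-4}$ as $\varepsilon\to0$.
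\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and literature review}
When the Bond number of a shallow layer of fluid is close to $1/3$, third-order dispersion is weak and fifth-order dispersion has to be retained. Long surface waves are then modelled by the Kawahara equation \cite{Kawahara}. We study its linearization, controlled from one end of an interval:
\begin{equation}\label{sys}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}=0,&(x,t)\in(-1,0)\times(0,T),\\
u(0,t)=u_x(0,t)=u_{xx}(0,t)=0,&t\in(0,T),\\
u(-1,t)=h_1(t),\quad u_x(-1,t)=h_2(t),&t\in(0,T),\\
u(x,0)=u_0(x),&x\in(-1,0).
\end{cases}
\end{equation}
States and controls are real valued. The actuator prescribes the elevation $h_1$ and the slope $h_2$ of the surface.

System \eqref{sys} is null controllable in any time when $h=(h_1,h_2)$ may point in any direction of the plane. Suppose instead that the actuator can only raise the surface, $h_1\ge0$, and can only tilt it downwards, $h_2\le 0$. More generally, suppose that $h(t)$ must stay in a convex cone $C$. Two questions arise.

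\medskip
\noindent\textbf{Problem $\mathcal A$: Admissible constraints.} \textit{For which cones $C$ can every initial datum be steered to zero by a control with values in $C$?}

\medskip
\noindent\textbf{Problem $\mathcal B$: Minimal time.} \textit{How long does this take, and how does the answer depend on $C$?}
\medskip

Without constraints, Glass and Guerrero \cite{GG} proved null controllability with two boundary controls by a Carleman estimate. Internal controls are treated in \cite{Chen,CG}. Capistrano--Filho and da Silva \cite{CS} applied to \eqref{sys} the flatness approach developed for the heat and KdV equations in \cite{MRR,MRRR}. They obtained Gevrey null controls and a class of analytic reachable states. Exact controllability in spaces of analytic functions, for a large class of nonlinear equations, is proved in \cite{LRR}. None of these results restricts the sign of the controls.

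In finite dimension, controllability with conic constraints is decided by Brammer's test on real eigenvectors \cite{Brammer}; see \cite{LTZ2} for the associated minimal times. Son \cite{Son} gave criteria of this type for approximate controllability of heat and retarded equations. Pouchol, Tr\'elat and Zhang \cite{PTZ} characterized reachability under conic constraints, for bounded control operators, by conditions on the adjoint system.

For the heat equation with nonnegative controls, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ1} showed that passing from one positive steady state to another takes a positive minimal time; see also \cite{PZ,BWZ}. That time depends on the two states, and the comparison principle prevents positive data from being steered to zero. To our knowledge, Problems $\mathcal A$ and $\mathcal B$ have not been considered for equations of KdV type.

\subsection{Flat outputs and main results}
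As in \cite{CS}, let $Pv=v'+v'''-v^{(5)}$ and
\[
V=\{v\in H^5(-1,0):\ v(-1)=v'(-1)=v(0)=v'(0)=v''(0)=0\}.
\]
The flat outputs of \cite{CS} are
\[
z(t)=\partial_x^4u(0,t),\qquad y(t)=\partial_x^3u(0,t).
\]
There they are used to parametrize trajectories. Here we use the direction of the vector $(z,y)$, which turns out to answer both problems.

We will see in Section \ref{ss:spec} that the eigenvalues of $P$ on $V$ form a sequence $0<\lambda_1<\lambda_2<\cdots$, and that the eigenfunctions $e_k$ can be normalized by $e_k'''(0)=1$. The numbers $r_k:=e_k''''(0)$, which we call the \emph{critical slopes}, satisfy
\[
4<r_1<r_2<\cdots,\qquad r_k\to\infty .
\]

\begin{definition}
A \emph{sector} is a closed convex cone $C\ne\R^2$ with nonempty interior. Its aperture belongs to $(0,\pi]$, and its dual cone is $C^*=\{o\in\R^2: o\cdot h\ge0\ \text{for all }h\in C\}$. The sector is \emph{admissible} if, for every $k\geq1$, the linear form $r_kh_1+h_2$ takes both positive and negative values on $C$. Equivalently, $C^*$ contains none of the vectors $\pm(r_k,1)$.

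System \eqref{sys} is \emph{$C$-null controllable in time $T>0$} if for every $u_0\in L^2(-1,0)$ there is $h\in L^1(0,T;\R^2)$, with values in $C$, such that $u(\cdot,T)=0$.
\end{definition}

By a free solution we mean a solution of \eqref{sys} with $h=0$ and $u_0\in V$. Set
\begin{equation}\label{Tstar}
T_*(C)=\sup\bigl\{T\ge0:\ \text{some nonzero free solution has }(z(t),y(t))\in C^*\text{ on }[0,T]\bigr\}.
\end{equation}
We write $G^s$ for the Gevrey class of order $s$. We also recall from \cite{CS} the number $R_0=2\cdot6^{1/5}e^{1/(5e)}$ and the class $\mathcal R_R$. It consists of the functions $u_1$ on $[-1,0]$ which extend holomorphically to the disc of centre $0$ and radius $R$, and satisfy $\partial_x^jP^nu_1(0)=0$ for $j=0,1,2$ and all $n\ge0$.

\begin{theorem}[Minimal time]\label{main1}
Let $C$ be a sector.
\begin{enumerate}
\item[(i)] If $C$ is not admissible, then $T_*(C)=\infty$. The data in some open half-space of $L^2(-1,0)$ cannot be steered to zero, in any time, by controls with values in $C$.
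\item[(ii)] If $C$ is admissible, then $T_*(C)<\infty$, and \eqref{sys} is $C$-null controllable in time $T$ if and only if $T>T_*(C)$. Moreover, $T_*(C)=0$ if and only if $C$ is a half-plane.
\item[(iii)] Let $C$ be admissible, $T>T_*(C)$ and $u_0\in L^2(-1,0)$. For every $s\in[\frac52,5)$, the $C$-valued null control can be chosen in $G^s$, with compact support in $(0,T)$. If $u_1\in\mathcal R_R$ with $R>2R_0$, some $C$-valued control in $L^2(0,T;\R^2)$ steers $u_0$ to $u_1$ in time $T$.
\end{enumerate}
\end{theorem}

The main examples are the sectors
\[
C_\rho=\{h\in\R^2:\ h_1\ge0,\ h_2\le-\rho h_1\},\qquad C_\rho^*=\{(z,y):\ y\le0,\ z\ge\rho y\},\qquad\rho\in\R.
\]
Since $C_\rho$ is generated by $(1,-\rho)$ and $(0,-1)$, it is admissible exactly when $\rho<r_1$. In particular, the constraints $h_1\ge0$, $h_2\le0$ give a minimal time which is positive and finite, and after which data of any size can be brought to rest. The quadrant $h_1\ge0$, $h_2\ge0$ is not admissible.

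Our second result describes the size of $T_*$ when it is large and when it is small.

\begin{theorem}[Size of the minimal time]\label{main2}\leavevmode
\begin{enumerate}
\item[(i)] For every $\rho<r_1$ we have $T_*(C_\rho)\ge\frac1{\lambda_2-\lambda_1}\log\frac{r_2-\rho}{r_1-\rho}$. Moreover,
\[
T_*(C_\rho)=\frac{1}{\lambda_2-\lambda_1}\log\frac1{r_1-\rho}+O(1)\qquad\text{as }\rho\uparrow r_1 .
\]
\item[(ii)] Let $H$ be an admissible half-plane. There are $c,K,\varepsilon_0>0$ such that every admissible sector $C\subset H$ of aperture $\pi-\varepsilon$, with $0<\varepsilon<\varepsilon_0$, satisfies
\[
\frac{c}{(\log\frac1\varepsilon)^{4}}\le T_*(C)\le\frac{K}{(\log\frac1\varepsilon)^{4}} .
\]
In particular, $T_*(C_\rho)\asymp(\log|\rho|)^{-4}$ as $\rho\to-\infty$.
\end{enumerate}
\end{theorem}

\subsection{Further comments and outline}
Admissibility is Brammer's condition, written for each mode, and its necessity is immediate. Sufficiency is less clear because the condition need not hold uniformly in $k$. Indeed, the directions of $(r_k,1)$ converge to that of $(1,0)$, which belongs to $C_\rho^*$. The high modes are handled by an identity between the two flat outputs of a free solution:
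\begin{equation}\label{identity}
\int_0^\infty z(t)\,dt=\int_0^\infty q(t)y(t)\,dt,\qquad q(t)\sim\frac{t^{-1/5}}{\Gamma(4/5)}\quad\text{as }t\to0 .
\end{equation}
It implies that the control $(1,-q(T-t))$ brings a certain state exactly to rest at time $T$. For $t$ close to $T$, this control lies in the interior of any given $C_\rho$. We call this the landing property.

\begin{remark}\leavevmode
\begin{itemize}
\item[i.] All the critical slopes matter. For $\rho\le\rho'$, the sector $\{\rho h_1+h_2\ge0,\ \rho'h_1+h_2\ge0\}$ is admissible if and only if $[\rho,\rho']$ contains no $r_k$.
\item[ii.] The phenomenon needs two inputs. With one input of fixed sign, any real eigenvalue is an obstruction.
\item[iii.] Several ingredients are classical. The separation argument in Proposition \ref{p:loop} is the usual one for approximate controllability; compare \cite[Theorem 1.1 and Lemma 1.1]{PTZ}. The use of a trajectory from $0$ to $0$ is in the spirit of Coron's return method \cite{Coron}. Fourier analysis of such trajectories was used for KdV in \cite{CKN}. Lemma \ref{l:bio} is an instance of the moment method \cite{FR}, with the usual exponent for fast controls \cite{Lissy}.
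\item[iv.] We treat only the linear equation on an interval of length one. The length is used in Proposition \ref{p:spec}. We have no closed formula for $T_*(C_0)$, and we do not know whether $T_*(C_\rho)(\log|\rho|)^4$ converges as $\rho\to-\infty$.
\end{itemize}
\end{remark}

Section \ref{sec2} studies the spectrum, establishes \eqref{identity} and the landing property, and ends with the proof of Theorem \ref{main1}. Section \ref{sec3} contains the proof of Theorem \ref{main2}. Throughout, $c$ and $K$ denote positive constants which may change from line to line.

\section{Controllability result}\label{sec2}

\subsection{Functional setting}
We give $V$ the $H^5$ norm. The following facts on the unconstrained system are taken from \cite[Proposition 2.10, Theorem 1.1 and its proof, Theorem 1.2]{CS}.

\begin{proposition}\label{p:CS}\leavevmode
\begin{enumerate}
\item[(a)] The operator $-P$ with domain $V$ generates a contraction semigroup $S(t)$ on $L^2(-1,0)$, and $S(t):L^2(-1,0)\to V$ is bounded for each $t>0$.
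\item[(b)] Let $s\in[\frac52,5)$ and $T>0$. Every $u_0\in L^2(-1,0)$ is steered to zero in time $T$ by a control in $G^s([0,T])^2$ which vanishes near $0$ and vanishes to infinite order at $T$.
\item[(c)] Let $R>2R_0$ and $T>0$. Every $u_1\in\mathcal R_R$ is reached from zero in time $T$ by a control in $G^5([0,T])^2$.
\end{enumerate}
\end{proposition}

Introduce the symmetric nondegenerate pairing and the output maps
\[
\langle u,v\rangle=\int_{-1}^0u(x)v(-1-x)\,dx,\qquad \cO v=\bigl(v''''(0),v'''(0)\bigr),\qquad o_v(t)=\cO S(t)v .
\]
For $v\in V$, the function $o_v$ is continuous and bounded on $[0,\infty)$. It is the pair $(z,y)$ of the free solution issued from $v$. If $u\in H^5(-1,0)$ satisfies $u(0)=u'(0)=u''(0)=0$ and $v\in V$, integration by parts gives
\begin{equation}\label{green}
\langle Pu,v\rangle-\langle u,Pv\rangle=u(-1)v''''(0)+u'(-1)v'''(0).
\end{equation}
Differentiating $\langle u(t),S(T-t)v\rangle$, we see that smooth solutions of \eqref{sys} satisfy
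\begin{equation}\label{dual}
\langle u(T),v\rangle=\langle u_0,S(T)v\rangle-\int_0^Th(t)\cdot o_v(T-t)\,dt,\qquad v\in V .
\end{equation}
So the flat outputs are also the observations dual to the controls.

Let $X$ be the dual of $V$. The pairing embeds $L^2(-1,0)$ densely in $X$, and $S(t)$ extends by transposition to a strongly continuous semigroup on $X$. For $u_0\in X$ and $h\in L^1$, we take \eqref{dual} as the definition of the solution. It is Duhamel's formula in $X$, so $u$ is continuous with values in $X$, and trajectories can be concatenated.

\begin{lemma}\label{l:free}
Let $J\subset(0,T)$ be a nonempty open interval and $s\in[\frac52,5)$. Every $u_0\in X$ is steered to zero in time $T$ by a $G^s$ control with compact support in $J$. It is also steered to zero by a control with $\|h\|_{L^\infty}\le K_T\|u_0\|_X$, where $K_T$ depends only on $T$.
\end{lemma}

\begin{proof}
By Proposition \ref{p:CS}(a) and transposition, $S(t)X\subset L^2(-1,0)$ for $t>0$. Let the solution evolve freely, apply Proposition \ref{p:CS}(b) on a compact subinterval of $J$, and extend the control by zero. This proves the first assertion. The pairs $(u_0,h)\in X\times L^\infty$ with $u(T)=0$ form a closed subspace which projects onto $X$. The open mapping theorem gives the second assertion.
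\end{proof}

\subsection{Generating functions and critical slopes}\label{ss:spec}
For $\lambda\in\mathbb C$, let $g(\cdot,\lambda)$ solve $Pg=\lambda g$ with $g=g'=g''=g'''=0$ and $g''''=1$ at $x=0$. Put $f=\partial_xg$. In terms of the generating functions of \cite{CS}, $g=\sum(-\lambda)^jg_j$ and $f=\sum(-\lambda)^jf_j$. We have $\cO g=(1,0)$ and $\cO f=(0,1)$. Define
\[
E_n(\lambda)=(-1)^n\partial_x^ng(-1,\lambda),\qquad
M=\begin{pmatrix}E_0&-E_1\\-E_1&E_2\end{pmatrix},\qquad W=\det M,\qquad r=\frac{E_1}{E_0}.
\]
A solution of $Pe=\lambda e$ with $e(0)=e'(0)=e''(0)=0$ is a combination of $g$ and $f$. It therefore satisfies
\begin{equation}\label{transfer}
\bigl(e(-1),e'(-1)\bigr)=M(\lambda)\,\cO e .
\end{equation}
Hence the eigenvalues of $P$ on $V$ are the zeros of $W$.

We use the following theorem of Krein \cite{Krein} on oscillatory Green functions. See also \cite[Chapter 10]{Karlin} and \cite{Pinkus}.

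\begin{theorem}[Krein]\label{t:krein}
Let $\mathcal L=w_0\partial_xw_1\partial_x\cdots\partial_xw_n$, where the $w_i$ are smooth and positive on $[\alpha,\beta]$, and let $1\le m\le n-1$. Consider $(-1)^m\mathcal L$ with the boundary conditions $e^{(i)}(\alpha)=0$ for $0\le i<n-m$ and $e^{(i)}(\beta)=0$ for $0\le i<m$. Its spectrum is an infinite sequence of positive, algebraically simple eigenvalues.
\end{theorem}

\begin{proposition}\label{p:spec}
The spectrum of $P$ on $V$ consists of algebraically simple eigenvalues $0<\lambda_1<\lambda_2<\cdots$, and $W'(\lambda_k)\ne0$. All the zeros of $E_0$ are real and negative. The eigenfunctions can be normalized so that
\[
\cO e_k=(r_k,1),\qquad r_k=r(\lambda_k),\qquad 4<r_1<r_2<\cdots .
\]
\end{proposition}

\begin{proof}
With $a=\frac{\sqrt5+1}2$ and $b=\frac{\sqrt5-1}2$, we have $-P=\partial_x(\partial_x-\sqrt a)(\partial_x+\sqrt a)(\partial_x^2+b)$. Furthermore,
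\[
\partial_x\mp\sqrt a=e^{\pm\sqrt ax}\,\partial_x\,e^{\mp\sqrt ax},\qquad\partial_x^2+b=w^{-1}\partial_x\,w^2\,\partial_x\,w^{-1},
\]
where $w=\cos(\sqrt b\,x)>0$ on $[-1,0]$. So Theorem \ref{t:krein} applies to $\mathcal L=-P$. The choice $m=3$ gives the assertion on the spectrum. The choice $m=4$ shows that $E_0(\lambda)=0$ implies $-\lambda>0$.

We next show that $r$ increases on $[0,\infty)$. Let $\chi(p)=p^5-p^3-p$. The function $G(\xi)=g(-\xi,\lambda)$ solves $\chi(\partial_\xi)G=\lambda G$, and its Laplace transform is $(\chi(p)-\lambda)^{-1}$. Expanding at $p=\infty$ gives
\[
G(\xi)=\sum_{j,m\ge0}p_{j,m}\,\lambda^j\frac{\xi^{5j+4+2m}}{(5j+4+2m)!},\qquad\text{where}\quad\sum_{m\ge0}p_{j,m}\zeta^m=(1-\zeta-\zeta^2)^{-j-1}.
\]
The coefficients of $(1-\zeta-\zeta^2)^{-1}$ are positive and dominated by those of $(1-2\zeta)^{-1}$. Thus $p_{j,0}=1$ and $0<p_{j,m}\le2^m\binom{j+m}m$. Consequently $E_0=\sum\alpha_j\lambda^j$ and $E_1=\sum\beta_j\lambda^j$ have positive coefficients, and
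\[
\frac{\beta_j}{\alpha_j}=5j+4+\frac{\sum_m2m\,t_m}{\sum_mt_m},\qquad t_m:=\frac{p_{j,m}(5j+4)!}{(5j+4+2m)!}\le\frac{(2/5)^m}{m!},\qquad t_0=1 .
\]
As $\sum2mt_m\le\frac45e^{2/5}<2$, we get $5j+4<\beta_j/\alpha_j<5j+6$. Therefore $r(0)>4$ and
\[
E_1'E_0-E_1E_0'=\sum_{i<j}(j-i)(\beta_j\alpha_i-\beta_i\alpha_j)\lambda^{i+j-1}>0\qquad\text{for }\lambda>0 .
\]

For $\lambda>0$ set $e(\cdot,\lambda)=r(\lambda)g+f$. By \eqref{transfer}, $e(-1,\lambda)=0$ and $\partial_xe(-1,\lambda)=W(\lambda)/E_0(\lambda)$. Thus $e_k=e(\cdot,\lambda_k)$ is an eigenfunction with $\cO e_k=(r(\lambda_k),1)$. If $W'(\lambda_k)$ were zero, then $\partial_\lambda e(\cdot,\lambda_k)$ would belong to $V$ and be mapped to $e_k$ by $P-\lambda_k$. This contradicts algebraic simplicity.
\end{proof}

\begin{lemma}\label{l:asym}\leavevmode
\begin{enumerate}
\item[(a)] $r(\lambda)=\lambda^{1/5}+O(|\lambda|^{-1/5})$ as $|\lambda|\to\infty$ with $\operatorname{Re}\lambda\ge0$. In particular, $r_k\to\infty$.
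\item[(b)] $|M(i\sigma)^{-1}|\le Ke^{-|\sigma|^{1/5}/2}$ for all $\sigma\in\R$.
\item[(c)] $\lambda_k\ge ck^5$ and $|W'(\lambda_k)|\ge c$ for all $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda=\mu^5$ and $\omega=e^{2\pi i/5}$. For large $|\mu|$, the roots of $\chi(p)=\lambda$ are $p_j=\omega^j\mu+O(|\mu|^{-1})$, $-2\le j\le2$. We have $G(\xi)=\sum_je^{p_j\xi}/\chi'(p_j)$, so
\begin{equation}\label{sums}
E_n=\sum_j\frac{p_j^n\,e^{p_j}}{\chi'(p_j)},\qquad W=\sum_{j<l}\frac{(p_j-p_l)^2\,e^{p_j+p_l}}{\chi'(p_j)\chi'(p_l)} .
\end{equation}
The term of $W$ with indices $j,l$ equals
\[
\frac{(\omega^j-\omega^l)^2}{25\,\omega^{4(j+l)}}\,\mu^{-6}e^{(\omega^j+\omega^l)\mu}\bigl(1+O(|\mu|^{-1})\bigr).
\]

(a) Take $|\arg\mu|\le\frac\pi{10}$. Then $\operatorname{Re}\mu\ge|\mu|\cos\frac\pi{10}$, while $\operatorname{Re}(\omega^j\mu)\le|\mu|\cos\frac{3\pi}{10}$ for $j\ne0$. By \eqref{sums}, $r=p_0+O(e^{-c|\mu|})$.

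(b) By conjugation we may assume $\sigma\geq0$ and $\arg\mu=\frac\pi{10}$. The two largest of the numbers $\operatorname{Re}(\omega^j\mu)$ are $|\mu|\cos\frac\pi{10}$ and $|\mu|\cos\frac{3\pi}{10}$, and the others are nonpositive. A single term thus dominates in $W$. For large $\sigma$,
\[
|W|\ge c|\mu|^{-6}e^{|\mu|(\cos\frac\pi{10}+\cos\frac{3\pi}{10})},\qquad|M|\le Ke^{|\mu|\cos\frac\pi{10}} .
\]
Since $\cos\frac{3\pi}{10}>\frac12$ and $W$ has no zero on the imaginary axis, (b) follows from Cramer's rule.

(c) In the half-strip $|\operatorname{Im}\mu|\le1$, $\operatorname{Re}\mu\gg1$, the pairs $\{0,1\}$ and $\{0,-1\}$ dominate, and their coefficients are conjugate. Hence
\[
W(\mu^5)=c_0\,\mu^{-6}e^{(1+\cos\frac{2\pi}5)\mu}\Bigl[\cos\bigl(\mu\sin\tfrac{2\pi}5+\theta_0\bigr)+O(|\mu|^{-1})\Bigr]
\]
with $c_0>0$ and $\theta_0\in\R$. The error term is holomorphic, so its derivative is $O(\mu^{-1})$ on the real axis by Cauchy's estimate. The bracket therefore has exactly one real zero near each large zero of the cosine, and no other large real zero. Its derivative at these points is bounded away from zero. It follows that $\lambda_{k+1}^{1/5}-\lambda_k^{1/5}\to\pi/\sin\frac{2\pi}5$ and $|W'(\lambda_k)|\to\infty$. Proposition \ref{p:spec} covers the remaining finitely many $k$.
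\end{proof}

\subsection{Flat outputs of free solutions}
We need two standard facts on entire functions \cite{Boas}. An entire quotient of two entire functions of order at most $1/5$ has order at most $1/5$. An entire function of order less than $1/2$ which tends to zero along a half-line vanishes identically.

Given $w\in L^2(-1,0)$, let $U_\lambda$ solve $(P-\lambda)U_\lambda=w$ with zero Cauchy data at $x=0$. Write the equation as a first-order system, giving the $i$-th derivative the weight $(1+|\lambda|)^{-i/5}$. Gronwall's lemma shows that $U_\lambda$, $g$ and $f$ are entire in $\lambda$ and are $O(e^{K|\lambda|^{1/5}})$ in $H^5$. By \eqref{transfer},
\[
(P-\lambda)^{-1}w=U_\lambda-(g,f)\cdot M(\lambda)^{-1}\bigl(U_\lambda(-1),U_\lambda'(-1)\bigr).
\]
Therefore $W(\lambda)(P-\lambda)^{-1}w$ is entire, and for some $K_0>0$,
\begin{equation}\label{growth}
|W(\lambda)|\le K_0e^{K_0|\lambda|^{1/5}},\qquad\|W(\lambda)(P-\lambda)^{-1}w\|_{H^5}\le K_0e^{K_0|\lambda|^{1/5}}\|w\|_{L^2}.
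\end{equation}
We denote by $w\mapsto a_k(w)e_k$ the spectral projection associated with $\lambda_k$.

\begin{lemma}\label{l:modes}
The span of the $e_k$ is dense in $V$, and each $S(t)$ is injective on $L^2(-1,0)$. For $n\ge0$, $v\in V$ and $t\ge0$,
\begin{equation}\label{expansion}
\Bigl|o_v(t)-\sum_{k=1}^na_k(v)e^{-\lambda_kt}(r_k,1)\Bigr|\le K(n)\,e^{-\lambda_{n+1}t}\|v\|_V .
\end{equation}
If $v\ne0$, there is a first index $k$ with $a_k(v)\ne0$, and for this index
\begin{equation}\label{leading}
\lim_{t\to\infty}e^{\lambda_kt}o_v(t)=a_k(v)(r_k,1).
\end{equation}
\end{lemma}

\begin{proof}
By Proposition \ref{p:CS}(a), $S(t)$ is compact on $L^2$ for $t>0$. The same holds on $V$, since $P:V\to L^2$ is an isomorphism commuting with $S(t)$. The spectral expansion of compact semigroups \cite[Corollary V.3.2]{EN}, taken with $n+1$ terms, gives \eqref{expansion}.

Suppose that $w\in L^2$ and $a_k(w)=0$ for all $k$. For each $w'\in L^2$, the function $\langle(P-\lambda)^{-1}w,w'\rangle$ is then entire. It has order at most $1/5$ by \eqref{growth}. It is $O(|\lambda|^{-1})$ on the negative axis, because $S(t)$ is a contraction. So it vanishes, and $w=0$. This proves \eqref{leading}. It also proves injectivity, since $a_k(S(t)w)=e^{-\lambda_kt}a_k(w)$.

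By \eqref{green}, the resolvent and the spectral projections are symmetric for $\langle\cdot,\cdot\rangle$. Hence $\langle w,e_k\rangle=0$ implies $a_k(w)=0$. The span of the $e_k$ is thus dense in $L^2$. Applying $P^{-1}$, we see that it is dense in $V$.
\end{proof}

\begin{lemma}\label{l:uc}
Let $d\in\R^2$ satisfy $d\cdot(r_k,1)\ne0$ for all $k$. If $v\in V$ and $d\cdot o_v=0$ on $[0,T]$ for some $T>0$, then $v=0$.
\end{lemma}

\begin{proof}
For $\lambda<0$ we have
\[
W(\lambda)\,d\cdot\cO(P-\lambda)^{-1}v=W(\lambda)\int_T^\infty e^{\lambda t}\,d\cdot o_v(t)\,dt .
\]
By \eqref{growth}, the left side is entire of order at most $1/5$, and the right side tends to zero as $\lambda\to-\infty$. Both sides therefore vanish, and $d\cdot o_v=0$ on $[0,\infty)$. By \eqref{leading}, $v=0$.
\end{proof}

We can now prove \eqref{identity}.

\begin{proposition}\label{p:q}
Let $\gamma=\lambda_1/4$. There is a real continuous function $q$ on $(0,\infty)$ such that
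\begin{equation}\label{qbound}
\Bigl|q(\tau)-\frac{\tau^{-1/5}}{\Gamma(4/5)}\Bigr|\le Ke^{\gamma\tau},\qquad\tau>0,
\end{equation}
and
\begin{equation}\label{qid}
\int_0^\infty\bigl(1,-q(\tau)\bigr)\cdot o_v(\tau)\,d\tau=0\qquad\text{for all }v\in V .
\end{equation}
\end{proposition}

\begin{proof}
The function $\phi(\lambda)=(r(\lambda)-\lambda^{1/5})/\lambda$ is holomorphic for $\operatorname{Re}\lambda>0$, because the zeros of $E_0$ are negative. By Lemma \ref{l:asym}(a), it is $O(|\lambda|^{-6/5})$ for $\operatorname{Re}\lambda\ge\gamma$. Define
\[
q(\tau)=\frac{\tau^{-1/5}}{\Gamma(4/5)}+\frac1{2\pi}\int_\R e^{(\gamma+i\sigma)\tau}\phi(\gamma+i\sigma)\,d\sigma .
\]
The integral converges absolutely and is real, so \eqref{qbound} holds. By Fubini's theorem and Cauchy's formula,
\[
\int_0^\infty e^{-\lambda\tau}q(\tau)\,d\tau=\lambda^{-4/5}+\phi(\lambda)=\frac{r(\lambda)}\lambda,\qquad\lambda>\gamma .
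\]
Since $o_{e_k}(\tau)=e^{-\lambda_k\tau}(r_k,1)$, this gives \eqref{qid} for $v=e_k$. By \eqref{qbound} and \eqref{expansion} with $n=0$, the left side of \eqref{qid} is continuous on $V$. We conclude by density.
\end{proof}

\subsection{Landing property}
In this subsection $C$ is a sector which contains $C_\rho$ for some $\rho\in\R$. For $\kappa>0$, let $C^{(\kappa)}$ be the set of $h$ such that the closed disc of centre $h$ and radius $\kappa$ lies in $C$. It is closed and convex.

Let $\cN_T$ be the set of $u_0\in X$ which are steered to zero in time $T$ by some $C$-valued control in $L^1$. It is a convex cone, and it increases with $T$. Let
\[
\cZ_T=\{v\in V:\ o_v(t)\in C^*\text{ for }0\le t\le T\},
\]
so that $T_*(C)=\sup\{T\geq 0:\cZ_T\ne\{0\}\}$. These definitions make sense for any sector, and for any sector \eqref{dual} gives
\begin{equation}\label{polar}
\langle u_0,S(T)v\rangle\ge0\qquad\text{for all }u_0\in\cN_T,\ v\in\cZ_T .
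\end{equation}

\begin{proposition}\label{p:land}
For every sufficiently small $\delta>0$ there are $\kappa>0$ and an open ball $\mathcal U\subset X$ with the following property. Each $u_0\in\mathcal U$ is steered to zero in time $\delta$ by an $L^2$ control with values in $C^{(\kappa)}$. In particular, $\cN_T$ has nonempty interior for every $T>0$.
\end{proposition}

\begin{proof}
By \eqref{qbound}, $q\ge\rho+1$ on $(0,\delta]$ when $\delta$ is small. The control $h(t)=(1,-q(\delta-t))$ then belongs to $L^2(0,\delta;\R^2)$ and takes values in $C^{(2\kappa)}$, where $2\kappa=(1+\rho^2)^{-1/2}$. Define $w\in X$ by
\[
\langle w,v\rangle=-\int_0^\infty\bigl(1,-q(\delta+\tau)\bigr)\cdot o_v(\tau)\,d\tau .
\]
By \eqref{dual} and \eqref{qid}, the solution with datum $w$ and control $h$ satisfies
\[
\langle u(\delta),v\rangle=-\int_\delta^\infty(1,-q)\cdot o_v\,d\tau-\int_0^\delta(1,-q)\cdot o_v\,d\tau=0 .
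\]
If $\|u_0-w\|_X<\kappa/K_\delta$, Lemma \ref{l:free} provides a control of size at most $\kappa$ which steers $u_0-w$ to zero in time $\delta$. Adding it to $h$ gives the required control.
\end{proof}

The first consequence is that a sequence of free solutions whose outputs stay in $C^*$ cannot escape to high frequencies.

\begin{lemma}\label{l:compact}
Let $T_n\to\infty$ and $v_n\in\cZ_{T_n}\setminus\{0\}$. Put $\psi_n=S(1)v_n/\|S(1)v_n\|_V$. A subsequence of $(\psi_n)$ converges weakly in $V$ to some $\psi\ne0$. If $k$ is the first index with $a_k(\psi)\ne0$, then $a_k(\psi)(r_k,1)\in C^*$.
\end{lemma}

\begin{proof}
The cone $\cN_1$ contains a closed ball, with centre $w$ and radius $\eta>0$. For large $n$, \eqref{polar} gives $\langle w+w',\psi_n\rangle\ge0$ whenever $\|w'\|_X\le\eta$. Hence $\langle w,\psi_n\rangle\ge\eta$, and no weak limit $\psi$ of a subsequence is zero.

For fixed $t\geq0$, the map $v\mapsto o_v(t)$ is weakly continuous on $V$, and $o_{\psi_n}(t)\in C^*$ for large $n$. So $o_\psi(t)\in C^*$ for all $t\ge0$. We conclude by \eqref{leading}.
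\end{proof}

Call a compactly supported $h\in L^1(\R;\R^2)$ a \emph{loop} if the solution which vanishes before the support of $h$ also vanishes after it. By \eqref{dual} and the density of the span of the $e_k$, this is equivalent to
\begin{equation}\label{loop}
\int_\R e^{\lambda_kt}\bigl(r_kh_1(t)+h_2(t)\bigr)\,dt=0\qquad\text{for all }k\ge1 .
\end{equation}
In particular, translating a loop, or convolving it with a compactly supported scalar function, gives a loop.

\begin{proposition}\label{p:loop}
If $T>T_*(C)$, there are $\delta,\kappa>0$ and a $C$-valued loop $\ell\in L^2$, supported in $[0,T]$, which takes values in $C^{(\kappa)}$ on $(T-\delta,T)$.
\end{proposition}

\begin{proof}
Choose $\delta$ so small that $T':=T-\delta>T_*(C)$ and Proposition \ref{p:land} applies. The states reached from zero in time $T'$ by bounded $C$-valued controls form a convex cone in $X$.

Suppose that this cone is not dense. By the Hahn--Banach theorem and \eqref{dual}, there is $v\in V\setminus\{0\}$ with $\int_0^{T'}h(t)\cdot o_v(T'-t)\,dt\ge0$ for all such controls. As $o_v$ is continuous, $v\in\cZ_{T'}$. This contradicts $T'>T_*(C)$.

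So the cone meets the ball $\mathcal U$. We go from zero to a point of $\mathcal U$ during $(0,T')$, and return to zero during $(T',T)$ by Proposition \ref{p:land}.
\end{proof}

\subsection{Null controllability results}
We first observe that
\begin{equation}\label{contains}
\text{an admissible sector contains }C_\rho\text{ or }-C_\rho\text{ for some }\rho .
\end{equation}
Indeed, the form $r_kh_1+h_2$ takes both signs on the interior of $C$, so it vanishes at an interior point. This point is not the origin, since $C\ne\R^2$. Hence $C$ contains one of the vectors $\pm(1,-r_k)$. One sign occurs for infinitely many $k$, say the plus sign. As $C$ is closed and $r_k\to\infty$, we get $(0,-1)\in C$. Thus $C\supset C_{r_k}$ for any such $k$.

\begin{proof}[Proof of Theorem \ref{main1}]
Suppose that $C$ is not admissible. Then $\cO v\in C^*$ for some $v=\pm e_k$, and $v\in\cZ_T$ for all $T$. So $T_*(C)=\infty$. By \eqref{polar}, no datum with $\langle u_0,v\rangle<0$ belongs to any $\cN_T$. This proves (i).

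From now on $C$ is admissible, and we write $T_*=T_*(C)$. The statement is invariant under $C\mapsto-C$, so by \eqref{contains} we may assume $C\supset C_\rho$.

\smallskip
\emph{Step 1: $T_*$ is finite.} Otherwise Lemma \ref{l:compact} gives a nonzero multiple of some $(r_k,1)$ in $C^*$, which contradicts admissibility.

\smallskip
\emph{Step 2: controllability for $T>T_*$.} Let $\ell$, $\delta$ and $\kappa$ be given by Proposition \ref{p:loop}. Let $u_0\in L^2$ and $u_1\in\mathcal R_R$; the case $u_1=0$ is included. By Lemma \ref{l:free}, Proposition \ref{p:CS}(c) and linearity, a bounded control $h^0$ which vanishes outside $(T-\delta,T)$ steers $u_0$ to $u_1$. For $N>\|h^0\|_{L^\infty}/\kappa$, the control $h^0+N\ell$ takes values in $C$ and gives the same final state.

To obtain Gevrey null controls, apply Proposition \ref{p:loop} with a time in $(T_*,T)$, and translate the loop so that its support lies in $(0,T)$. Convolve it with a nonnegative $G^s$ function of integral one and small support. The result is a $C$-valued $G^s$ loop $\tilde\ell$, compactly supported in $(0,T)$, with values in $C^{(\kappa)}$ on some open interval $J$. Let $h^0$ be a $G^s$ null control supported in $J$, as in Lemma \ref{l:free}. Then $h^0+N\tilde\ell$ is as required for large $N$. This proves (iii).

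\smallskip
\emph{Step 3: null controllability in time $T$ implies $T>T_*$.} Suppose that $L^2\subset\cN_T$. By Proposition \ref{p:land} and density, some $w\in L^2$ lies in the interior of $\cN_{T/2}$. Let $u$ be a trajectory with a $C$-valued control such that $u(0)=-w$ and $u(T)=0$.

For small $\eta\in(0,T/2)$, the state $-u(\eta)$ is interior to $\cN_{T/2}$, by continuity. It is therefore interior to $\cN_{T-\eta}$. Also $u(\eta)\in\cN_{T-\eta}$. Adding the two, we see that $0$ is interior to the convex cone $\cN_{T-\eta}$. Hence $\cN_{T-\eta}=X$. By \eqref{polar} and the injectivity of $S(T-\eta)$, we get $\cZ_{T-\eta}=\{0\}$. Thus $T_*\le T-\eta<T$.

\smallskip
\emph{Step 4: the case $T_*=0$.} If the aperture of $C$ is less than $\pi$, then $C^*$ has nonempty interior. Since $r_1\ne r_2$, some combination $v$ of $e_1$ and $e_2$ has $\cO v$ in this interior. By continuity $v\in\cZ_T$ for some $T>0$, so $T_*>0$.

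If $C$ is a half-plane, let $d$ span its boundary. Admissibility means that $d\cdot(r_k,1)\ne0$ for all $k$. Every $v\in\cZ_T$ satisfies $d\cdot o_v=0$ on $[0,T]$. By Lemma \ref{l:uc}, $\cZ_T=\{0\}$ for all $T>0$, so $T_*=0$.
\end{proof}

\section{The size of the minimal time}\label{sec3}

\subsection{Auxiliary results}
The first lemma says that a short loop has almost zero mean. The reason is that its flat outputs are Gevrey of order $5$ and have short support.

\begin{lemma}\label{l:cancel}
There are $c,K>0$ such that every loop $h$ supported in $[0,T]$, with $0<T\le1$, satisfies
\[
\Bigl|\int_0^Th(t)\,dt\Bigr|\le Ke^{-cT^{-1/4}}\int_0^T|h(t)|\,dt .
\]
\end{lemma}

\begin{proof}
Convolve $h$ with a smooth probability density supported in $[0,T]$. This preserves $\int h$ and does not increase $\|h\|_{L^1}$. We may thus assume that $h$ is a smooth loop supported in $[0,2T]$.

Subtracting a lifting of the boundary values which is polynomial in $x$, we see that the solution $u$ belongs to $C^\infty(\R;H^5)$. It vanishes for $t\notin[0,2T]$, and so does $o(t):=\cO u(t)$. Denote by a hat the transform $\hat u(\lambda)=\int e^{\lambda t}u(t)\,dt$. Then $P\hat u=\lambda\hat u$, and \eqref{transfer} gives $\hat h=M\hat o$. By Lemma \ref{l:asym}(b) and Fourier inversion,
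\[
\|o^{(j)}\|_{L^\infty}\le K\|h\|_{L^1}\int_0^\infty\sigma^je^{-\sigma^{1/5}/2}\,d\sigma=5K\,2^{5j+5}(5j+4)!\,\|h\|_{L^1}.
\]
All derivatives of $o$ vanish at $t=0$, and $(5j+4)!\le K^{j+1}j!^5$. Taylor's formula gives, for every $j\ge0$,
\[
\|o\|_{L^\infty}\le\frac{(2T)^j}{j!}\|o^{(j)}\|_{L^\infty}\le K\,(K_1Tj^4)^j\,\|h\|_{L^1},
\]
where $K$ and $K_1$ do not depend on $j$ or $T$, and $0^0=1$. For $j=\lfloor(eK_1T)^{-1/4}\rfloor$, the right side is at most $Ke^{-j}\|h\|_{L^1}$. The lemma follows, since $\int h=M(0)\int o$.
\end{proof}

\begin{lemma}\label{l:bio}
There is $K>0$ such that, for each $T\in(0,1]$, there exist real continuous functions $\theta_k$ supported in $[0,T/4]$ with
\[
\int_0^T\theta_k(\tau)e^{-\lambda_j\tau}\,d\tau=\delta_{jk},\qquad\|\theta_k\|_{L^\infty}\le e^{KT^{-1/4}+\lambda_kT/4},\qquad j,k\ge1 .
\]
\end{lemma}

\begin{proof}
With $K_0$ as in \eqref{growth}, set
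\[
B=2e(K_0+1)^5,\qquad N=\lceil(8B/T)^{1/4}\rceil,\qquad l_n=B\max(n,N)^{-5}\quad(n\ge1).
\]
Then $\sum l_n\le2BN^{-4}\le T/4$. The entire function
\[
\Phi(\lambda)=\prod_{n\ge1}\frac{1-e^{-l_n\lambda}}{l_n\lambda}
\]
is the Laplace transform of a probability measure on $[0,T/4]$, namely the convolution of the uniform laws on the intervals $[0,l_n]$. In particular, $\Phi(\lambda_k)\ge e^{-\lambda_kT/4}$.

For $\sigma\in\R$, let $m=\lfloor(K_0+1)|\sigma|^{1/5}\rfloor$. Every factor of $\Phi(i\sigma)$ has modulus at most one. If $m\ge N$, each of the first $m$ factors has modulus at most $2m^5/(B|\sigma|)\le1/e$. In all cases,
\[
|\Phi(i\sigma)|\le e^{N-m}\le e^{N+1-(K_0+1)|\sigma|^{1/5}} .
\]
Now define
\[
\Theta_k(\lambda)=\frac{W(\lambda)}{W'(\lambda_k)(\lambda-\lambda_k)}\,\frac{\Phi(\lambda)}{\Phi(\lambda_k)} .
\]
This function is entire, real on the real axis, and satisfies $\Theta_k(\lambda_j)=\delta_{jk}$. The function $e^{\lambda T/8}\Theta_k(\lambda)$ has exponential type at most $T/8$. By \eqref{growth}, Lemma \ref{l:asym}(c) and $|i\sigma-\lambda_k|\ge\lambda_1$,
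\[
|\Theta_k(i\sigma)|\le Ke^{N+\lambda_kT/4}e^{-|\sigma|^{1/5}} .
\]
By the Paley--Wiener theorem, $\Theta_k$ is the Laplace transform of a function $\theta_k$ supported in $[0,T/4]$. Fourier inversion gives its continuity and the bound, because $N\le KT^{-1/4}$.
\end{proof}

\subsection{Asymptotic results}

\begin{proof}[Proof of Theorem \ref{main2}]
(i) The free solution issued from $e_2-e_1$ has
\[
y(t)=e^{-\lambda_2t}-e^{-\lambda_1t}\le0,\qquad z(t)-\rho y(t)=(r_2-\rho)e^{-\lambda_2t}-(r_1-\rho)e^{-\lambda_1t}.
\]
So $(z,y)\in C_\rho^*$ as long as $(\lambda_2-\lambda_1)t\le\log\frac{r_2-\rho}{r_1-\rho}$. This proves the lower bound.

For the upper bound, let $\rho_n\to r_1$ with $\rho_n<r_1$, and put $T_n=T_*(C_{\rho_n})-1$. It suffices to show that $(\lambda_2-\lambda_1)T_n+\log(r_1-\rho_n)$ is bounded above along a subsequence. The $T_n$ are finite by Theorem \ref{main1}, and tend to infinity by the lower bound. Choose $v_n\ne0$ with $o_{v_n}\in C_{\rho_n}^*$ on $[0,T_n]$.

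Since $C_{\rho_n}^*\subset C_{r_1}^*$, Lemma \ref{l:compact} applies with $C=C_{r_1}$. Along a subsequence, $\psi_n\rightharpoonup\psi$, and $a_k(\psi)(r_k,1)\in C_{r_1}^*$ for the first $k$ with $a_k(\psi)\neq0$. This means that $a_k(\psi)<0$ and $a_k(\psi)(r_k-r_1)\ge0$, which forces $k=1$. Hence $a_1(\psi_n)\le-c$ for large $n$ in the subsequence.

At $t_n=T_n-1$ we have $o_{\psi_n}(t_n)\in C_{\rho_n}^*$. Using \eqref{expansion} with one term, we obtain
\[
0\le(1,-\rho_n)\cdot o_{\psi_n}(t_n)\le-c\,(r_1-\rho_n)e^{-\lambda_1t_n}+Ke^{-\lambda_2t_n}.
\]
Thus $(r_1-\rho_n)e^{(\lambda_2-\lambda_1)t_n}$ is bounded, as required.

\smallskip
(ii) \emph{Lower bound.} We may assume $T_*(C)<1$. Let $T\in(T_*(C),1]$. By \eqref{contains} and Proposition \ref{p:loop}, there is a nonzero $C$-valued loop $h$ supported in $[0,T]$. If $n$ is the unit vector bisecting $C$, then $n\cdot h(t)\ge\sin(\varepsilon/2)|h(t)|$. Lemma \ref{l:cancel} gives
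\[
\sin(\varepsilon/2)\le Ke^{-cT^{-1/4}} .
\]
For small $\varepsilon$, this implies $T\ge c(\log\frac1\varepsilon)^{-4}$. Let $T\downarrow T_*(C)$.

\smallskip
\emph{Upper bound.} By \eqref{contains} and a change of sign, we may assume that $H$ contains some $C_\rho$. Let $d$ be a unit vector along $\partial H$, and put $d_k=d\cdot(r_k,1)$. These numbers are nonzero. They are either constant or tend to $\pm\infty$, so $|d_k|\ge c$. For $T\in(0,1]$, define
\[
m_k=\frac1{d_k}\int_T^\infty\bigl(r_k-q(\tau)\bigr)e^{-\lambda_k\tau}\,d\tau,\qquad\vartheta=\sum_{k\ge1}m_k\theta_k,
\]
with $\theta_k$ as in Lemma \ref{l:bio}. By \eqref{qbound} and the boundedness of $r_k/\lambda_k$,
\[
|m_k|\le Ke^{-\lambda_kT/2}\int_0^\infty\bigl(r_k+|q(\tau)|\bigr)e^{-\lambda_k\tau/2}\,d\tau\le Ke^{-\lambda_kT/2}.
\]
Lemma \ref{l:asym}(c) gives $\sum e^{-\lambda_kT/4}\le K/T$. So the series for $\vartheta$ converges uniformly, and $\|\vartheta\|_{L^\infty}\le e^{KT^{-1/4}}$. Define a control on $(0,T)$ by
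\[
h(T-\tau)=\bigl(1,-q(\tau)\bigr)+\vartheta(\tau)\,d .
\]
By \eqref{qid} with $v=e_k$,
\[
\int_0^Te^{-\lambda_k\tau}(r_k,1)\cdot h(T-\tau)\,d\tau=\int_0^T(r_k-q)e^{-\lambda_k\tau}\,d\tau+d_km_k=0 .
\]
Hence $h$ is a loop, by \eqref{loop}.

We claim that there are $T_0\in(0,1]$ and $K_2>0$, depending only on $H$, such that $h$ takes values in the interior of $C$ whenever
\begin{equation}\label{small}
T\le T_0\qquad\text{and}\qquad\varepsilon\le e^{-K_2T^{-1/4}} .
\end{equation}
Let $\nu=(\nu_1,\nu_2)$ be the inner unit normal of $H$. Since $(0,-1)\in H$, we have $\nu_2\le0$.

Suppose first that $\nu_2<0$. As $q(\tau)\to+\infty$ when $\tau\to0$, for small $T_0$ we have
\[
\nu\cdot h(T-\tau)=\nu_1+|\nu_2|q(\tau)\ge c\bigl(1+|q(\tau)|\bigr)\ge e^{-KT^{-1/4}}|h(T-\tau)| .
\]
A sector of aperture $\pi-\varepsilon$ in $H$ contains in its interior every vector $\xi$ with $\nu\cdot\xi>|\xi|\sin\varepsilon$. The claim follows in this case.

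Suppose next that $\nu_2=0$. Then $H=\{h_1\ge0\}$ and $d$ is vertical. By \eqref{contains}, the admissible sector $C\subset H$ contains $(0,-1)$. Therefore $C=\{h_1\ge0,\ h_2\le h_1\cot\varepsilon\}$. Our loop has $h_1=1$ and $h_2\le e^{KT^{-1/4}}$, because $q$ is bounded below on $(0,1]$. The claim follows again.

For small $\varepsilon$, the time $T=(K_2/\log\frac1\varepsilon)^4$ satisfies \eqref{small}. Let $v\in\cZ_T$. Since $h$ is a loop, \eqref{dual} gives $\int_0^Th(t)\cdot o_v(T-t)\,dt=0$. But $h(t)$ is interior to $C$ and $o_v(T-t)\in C^*$, so the integrand is positive wherever $o_v(T-t)\ne0$. Hence $o_v=0$ on $[0,T]$, and $v=0$ by Lemma \ref{l:uc}. Thus $T_*(C)\le T$.

The last assertion is the case $H=\{h_1\ge0\}$, since $C_\rho$ has aperture $\pi-\arctan(1/|\rho|)$ for $\rho<0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BWZ} U. Biccari, M. Warma and E. Zuazua, \emph{Controllability of the one-dimensional fractional heat equation under positivity constraints}, arXiv:1905.06554.

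\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{Brammer} R. F. Brammer, \emph{Controllability in linear autonomous systems with positive controllers}, SIAM J. Control 10 (1972), 339--353.

\bibitem{CG} R. de A. Capistrano--Filho and M. de S. Gomes, \emph{Well-posedness and controllability of Kawahara equation in weighted Sobolev spaces}, arXiv:1905.08625.

\bibitem{CS} R. de A. Capistrano--Filho and J. S. da Silva, \emph{Control of Kawahara equation using flat outputs}, arXiv:2407.10942.

\bibitem{Chen} M. Chen, \emph{Internal controllability of the Kawahara equation on a bounded domain}, Nonlinear Anal. 185 (2019), 356--373.

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Mathematical Surveys and Monographs 136, American Mathematical Society, 2007.

\bibitem{CKN} J.-M. Coron, A. Koenig and H.-M. Nguyen, \emph{On the small-time local controllability of a KdV system for critical lengths}, arXiv:2010.04478.

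\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Graduate Texts in Mathematics 194, Springer, 2000.

\bibitem{FR} H. O. Fattorini and D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Rational Mech. Anal. 43 (1971), 272--292.

\bibitem{GG} O. Glass and S. Guerrero, \emph{On the controllability of the fifth-order Korteweg--de Vries equation}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 2181--2209.

\bibitem{Karlin} S. Karlin, \emph{Total Positivity, Vol. I}, Stanford University Press, 1968.

\bibitem{Kawahara} T. Kawahara, \emph{Oscillatory solitary waves in dispersive media}, J. Phys. Soc. Japan 33 (1972), 260--264.

\bibitem{Krein} M. G. Krein, \emph{Sur les fonctions de Green non-sym\'etriques oscillatoires des op\'erateurs diff\'erentiels ordinaires}, C. R. (Doklady) Acad. Sci. URSS 25 (1939), 643--646.

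\bibitem{LRR} C. Laurent, I. Rivas and L. Rosier, \emph{Exact controllability of anisotropic 1D partial differential equations in spaces of analytic functions}, arXiv:2502.03800.

\bibitem{Lissy} P. Lissy, \emph{On the cost of fast controls for some families of dispersive or parabolic equations in one space dimension}, arXiv:1309.1943.

\bibitem{LTZ1} J. Loh\'eac, E. Tr\'elat and E. Zuazua, \emph{Minimal controllability time for the heat equation under unilateral state or control constraints}, Math. Models Methods Appl. Sci. 27 (2017), 1587--1644.

\bibitem{LTZ2} J. Loh\'eac, E. Tr\'elat and E. Zuazua, \emph{Nonnegative control of finite-dimensional linear systems}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 38 (2021), 301--346.

\bibitem{MRRR} P. Martin, I. Rivas, L. Rosier and P. Rouchon, \emph{Exact controllability of a linear Korteweg--de Vries equation by the flatness approach}, arXiv:1804.06209.

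\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, \emph{Null controllability of the heat equation using flatness}, Automatica 50 (2014), 3067--3076.

\bibitem{PZ} D. Pighin and E. Zuazua, \emph{Controllability under positivity constraints of semilinear heat equations}, arXiv:1711.07678.

\bibitem{Pinkus} A. Pinkus, \emph{Spectral properties of totally positive kernels and matrices}, in: Total Positivity and Its Applications, Kluwer, 1996, 477--511.

\bibitem{PTZ} C. Pouchol, E. Tr\'elat and C. Zhang, \emph{Constructive reachability for linear control problems under conic constraints}, arXiv:2405.07684.

\bibitem{Son} N. K. Son, \emph{A unified approach to constrained approximate controllability for the heat equations and the retarded equations}, J. Math. Anal. Appl. 150 (1990), 1--19.

\end{thebibliography}

\end{document}
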